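# Learning from Many Trajectories without Mixing: Minimax Rates for General Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be learned from $N$ independent trajectories of length $M$ when nothing is assumed about mixing. For arbitrary dynamics, we determine the minimax regression risk of every bounded class with an idle state, up to logarithmic factors. For convex classes of complexity $\varepsilon^{-p}$ with $p\ne2$, we obtain the exact order: the effective sample size is $N\min\{M,N^{p/2},N^{2/p}\}$. Under a small-ball condition on trajectories, we show that the full sample size $NM$ is recovered up to a constant once $N$ exceeds a combinatorial dimension. This holds for general regression classes and general transition kernels. Least squares can be inconsistent under the same conditions.

## 1 Introduction

**Motivation.** Sequence models and dynamical models are usually trained on many independent runs of one process. The same conditional law acts at every step, so all transitions can be pooled. The data then contain $NM$ examples but only $N$ independent units. Which of these numbers governs the risk? Tu et al. (2024) showed that it is $NM$ for linear regression under a small-ball condition. For general hypothesis classes, the question has remained open.

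**Model.** A trajectory is a sequence $Z=(X_t,Y_t)_{1\le t\le M}$ with $X_t\in\mathcal X$. Let $\mathcal G_t$ be generated by $X_1,Y_1,\dots,Y_{t-1},X_t$. We are given a class $\mathcal F$ of maps from $\mathcal X$ to a metric space $(\mathcal A,\rho)$. It contains an unknown $f^\star$, and one of two models holds.

- *Regression.* Here $\mathcal A$ is a Euclidean space and $Y_t=f^\star(X_t)+\xi_t$, where $\mathbb E[e^{\langle u,\xi_t\rangle}\mid\mathcal G_t]\le e^{\sigma^2|u|^2/2}$ for all $u$ and a known $\sigma>0$.
- *Kernels.* Here $\mathcal A$ is the set of probability densities for a fixed reference measure, and $\rho(a,b)^2=\frac12\int(\sqrt a-\sqrt b)^2$. Given $\mathcal G_t$, the label $Y_t$ has density $f^\star(X_t)$. We set $\sigma=1$.

The covariate $X_{t+1}$ may depend on the past in any way, including through earlier labels. The choice $Y_t=X_{t+1}$ covers nonlinear dynamical systems and time-homogeneous Markov chains.

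**Objective.** For a probability measure $\nu$, put $\rho_\nu(f,g)^2=\int\rho(f(x),g(x))^2\,\nu(dx)$. The loss is the average one-step error on a new trajectory,
$$\rho_\mu(\hat f,f^\star)^2,\qquad \mu=\frac1M\sum_{t=1}^M\operatorname{Law}(X_t).$$
The measure $\mu$ is unknown.

**Training data.** We observe $N\ge6$ independent copies of $Z$.

**Related work and positioning.** Ziemann and Tu (2022) and Ziemann et al. (2024) obtain rates in $NM$ for nonlinear least squares under moment-equivalence conditions. Their burn-in depends on the mixing time and is polynomial in $M$ without mixing. Shekhtman et al. (2025) obtain such rates, up to logarithms, for smooth parametric likelihoods under conditions on the score and the observed information. As they point out, the generic alternatives have effective sample size $N$, or $NM$ divided by a mixing time. Cai and Yuan (2011) find a related phase transition for functional data, caused by random effects rather than by dependent covariates.

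Our estimators use several existing tools:

- data-dependent nets with sample splitting (Rakhlin, Sridharan and Tsybakov, 2017);
- estimation by tests (Le Cam, 1973; Birgé, 2006; Baraud and Birgé, 2018), which Sart (2014) applied to Markov chains;
- quantile estimates of distances (Lugosi and Mendelson, 2020);
- the majority-of-three argument of Aden-Ali et al. (2024).

**Contribution of this paper.** We separate the cost of noise, which is averaged over $NM$ transitions, from the cost of unseen covariates, which is averaged over $N$ trajectories.

For arbitrary dynamics, Theorem 3.6 bounds the risk by the sum of these costs, with no logarithmic factor. Theorem 3.7 shows that the minimax risk of scalar regression is, up to logarithms,
$$\Psi=\sup_{\gamma>0}\ \min\Big\{\gamma^2,\ \frac{\operatorname{fat}(\gamma)}{N}\Big(\gamma^2+\frac{\sigma^2}{M}\Big)\Big\},\tag{1}$$
where $\operatorname{fat}$ is the fat-shattering dimension. No sequential complexity appears, although the covariates may react to the noise.

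Under a small-ball condition, Theorem 3.8 matches the minimax risk for a constant multiple of $NM$ independent examples. It needs no linearity, convexity, smoothness or boundedness. Proposition 4.3 shows that least squares does not have this guarantee.

**Organization of this paper.** Section 2 defines the estimators and Section 3 states their guarantees. Section 4 gives examples and Section 5 concludes. The proofs are in the Supplementary Material.

**Notation.** A *batch* $B$ consists of $n$ independent trajectories. We write $\mu_B$ for the empirical measure of its $nM$ covariates, $\rho_B=\rho_{\mu_B}$ and $\lambda=nM/\sigma^2$. For a single trajectory $z$ we write $\rho_z$. A set is *$\varepsilon$-separated* if its pairwise distances exceed $\varepsilon$. Constants $c,C>0$ are universal unless stated otherwise. We assume that the suprema and selections below are measurable, as they are for countable $\mathcal F$.

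## 2 Estimators Based on Pilot Trajectories

Both estimators build a dictionary from the covariates of some pilot trajectories. They then select from it using all transitions of the remaining trajectories.

**Selection by tests.** In the regression and kernel models respectively, set
$$\psi(a,b,y)=\frac{|y-a|^2-|y-b|^2}{8\sigma^2},\qquad \psi(a,b,y)=\frac1{24}\,\frac{\sqrt{b(y)}-\sqrt{a(y)}}{\sqrt{b(y)}+\sqrt{a(y)}},$$
with $0/0=0$. Let $\mathsf T_B(g,g')$ be the sum of $\psi(g(X),g'(X),Y)$ over all transitions of $B$. It is antisymmetric in $(g,g')$. For a dictionary $G$, let $\operatorname{sel}_B(G)$ minimize
$$g\mapsto\sup_{g'\in G}\mathsf T_B(g,g')$$
over $G$, exactly if $G$ is finite and to within $1$ otherwise.

**Median of three.** Let $\operatorname{med}(a_1,a_2,a_3)$ be an endpoint of a closest pair among the three points. We apply it to functions pointwise. If two of the points are within $r$ of $a$, then a closest pair has length at most $2r$ and contains one of these two. Hence
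$$\rho(\operatorname{med}(a_1,a_2,a_3),a)\le3r.\tag{2}$$

**The estimator for arbitrary dynamics.** Fix $\varepsilon>0$ and form six batches $A_j,B_j$, $j=1,2,3$, of size $n=\lfloor N/6\rfloor$.

1. Let $G_j$ be a maximal $\varepsilon$-separated subset of $(\mathcal F,\rho_{A_j})$.
2. Form the dictionary $G=\{\operatorname{med}(g_1,g_2,g_3):g_j\in G_j\}$ and let $\hat g_j=\operatorname{sel}_{B_j}(G)$.
3. Let $\tilde f_j\in\mathcal F$ minimize $\rho_{B_j}(\cdot,\hat g_j)$ to within $\varepsilon$.
4. Output $\hat f_\varepsilon=\operatorname{med}(\tilde f_1,\tilde f_2,\tilde f_3)$.

The same tie-breaking rules are used for each $j$.

**The estimator for small-ball dynamics.** Fix $\kappa,\eta\in(0,1]$ and form two batches $A,B$ of size $n=\lfloor N/2\rfloor$. Let $\hat\rho(f,g)$ be the $\lceil\eta n/2\rceil$-th largest of the numbers $\rho_z(f,g)$, $z\in A$. Let $G_s$ be a maximal subset of $\mathcal F$ whose distinct elements satisfy $\hat\rho>s$. Call $s$ *admissible* if
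$$\sum_{g'\in G_s}\exp\big(-c_0\lambda\,\hat\rho(g,g')^2\big)\le2\quad\text{for all }g\in G_s,\qquad c_0=2^{-16}\eta^2\kappa^2.\tag{3}$$
Let $\hat s$ be the smallest admissible element of $\{2^j\lambda^{-1/2}:j\ge0\}$, and output $\hat f_{\rm sb}=\operatorname{sel}_B(G_{\hat s})$. If this is undefined, output any element of $\mathcal F$.

## 3 Theoretical Analysis

Section 3.1 introduces the complexity measures and assumptions. Section 3.2 controls the two sources of error. Sections 3.3 and 3.4 give the main results.

### 3.1 Complexity Measures and Assumptions

Let $H(\varepsilon)$ be the supremum, over finitely supported $\nu$, of the log-cardinality of an $\varepsilon$-separated subset of $(\mathcal F,\rho_\nu)$.

Let $v(\gamma)$ be the largest $m$ for which there are $x_1,\dots,x_m$ and $f_0\in\mathcal F$ with the following property. For each $I\subseteq\{1,\dots,m\}$, some $f\in\mathcal F$ has $\rho(f(x_i),f_0(x_i))>2\gamma$ for $i\in I$ and $\rho(f(x_i),f_0(x_i))\le\gamma$ for $i\notin I$. Define
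$$\Delta_N=\int_0^\infty\gamma\min\{1,v(\gamma)/N\}\,d\gamma.$$

For real-valued $\mathcal F$, $\operatorname{fat}(\gamma)$ is the largest $m$ for which there are points $x_i$ and levels $\ell_i$ such that each $\omega\in\{\pm1\}^m$ has an $f\in\mathcal F$ with $\omega_i(f(x_i)-\ell_i)\ge\gamma$ for all $i$.

The first assumption is used only for lower bounds. It holds, for example, when trajectories may stop early and are then padded.

**Assumption 3.1 (idle state).** All functions in $\mathcal F$ agree at some point $x_0$.

The second is a small-ball condition (Mendelson, 2015) imposed on whole trajectories, in the spirit of Tu et al. (2024). It is not used in Section 3.3.

**Assumption 3.2 (small ball).** The distance $\rho_\mu$ is finite on $\mathcal F$. There are $\kappa,\eta\in(0,1]$ and $r_0\ge0$ such that
$$\mathbb P\big(\rho_Z(f,g)\ge\kappa\rho_\mu(f,g)\big)\ge\eta\quad\text{whenever }f,g\in\mathcal F\text{ and }\rho_\mu(f,g)\ge r_0.$$

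The *trajectory dimension* $D$ is the least positive integer that bounds the VC dimension of some family of sets $S_{f,g,r}$ satisfying
$$\{z:\rho_z(f,g)\ge r\}\subseteq S_{f,g,r}\subseteq\{z:\rho_z(f,g)\ge r/2\}.\tag{4}$$
The family is indexed by $f,g\in\mathcal F$ and positive $r\ge\kappa r_0$.

**Lemma 3.3.**

(a) For real-valued $\mathcal F$, $v(\gamma)\le C\operatorname{fat}(\gamma/2)$.

(b) If $\{x\mapsto a\rho(f(x),g(x)):a\ge0,\ f,g\in\mathcal F\}$ has pseudo-dimension at most $d\ge1$, then $D\le Cd\log(2M)$.

(c) In regression, if $\mathcal F$ lies in a linear space of dimension $k\ge1$, then $D\le Ck$.

(d) If $\mathcal F$ has a uniform net of radius $\kappa r_0/8$ and size $K$, then $D\le C\log(2K)$.

### 3.2 Noise and Design Errors

The error on the observed covariates benefits from every transition.

**Lemma 3.4.** For fixed maps $g^\circ,g:\mathcal X\to\mathcal A$, the variable
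$$W(g)=\exp\Big\{\mathsf T_B(g^\circ,g)-\lambda\rho_B(g^\circ,f^\star)^2+\frac{\lambda}{128}\rho_B(g,f^\star)^2\Big\}$$
has expectation at most $1$. Consequently, for a fixed finite dictionary $G$,
$$\mathbb E\,\rho_B(\operatorname{sel}_B(G),f^\star)^2\le256\Big(\min_{g\in G}\rho_\mu(g,f^\star)^2+\frac{\sigma^2\log|G|}{nM}\Big).$$

Passing to a new trajectory has a cost that depends on neither $M$ nor $\sigma$.

**Proposition 3.5.** Let $(B_j,f_j)$, $j=1,2,3$, be i.i.d. pairs. Here $B_j$ is a batch of size $n$, and $f_j\in\mathcal F$ may depend on $B_j$ arbitrarily. Then
$$\mathbb E\,\rho_\mu(\operatorname{med}(f_1,f_2,f_3),f^\star)^2\le C\,\mathbb E\,\rho_{B_1}(f_1,f^\star)^2+C\Delta_n.$$

### 3.3 Minimax Risk under Arbitrary Dynamics

**Theorem 3.6.** In both models, for every class, every trajectory law and every $\varepsilon>0$,
$$\mathbb E\,\rho_\mu(\hat f_\varepsilon,f^\star)^2\le C\Big(\varepsilon^2+\frac{\sigma^2H(\varepsilon)}{NM}+\Delta_N\Big).$$

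For scalar regression, define
$$\mathcal R=\inf_{\hat f}\ \sup\ \mathbb E\,\rho_\mu(\hat f,f^\star)^2,$$
where the supremum is over $f^\star\in\mathcal F$ and all trajectory laws allowed by the model.

**Theorem 3.7.** Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ contain at least two functions, and let $\Psi$ be given by (1). Then
$$\mathcal R\le C\,\Psi\log(e/\Psi).$$
Under Assumption 3.1,
$$\mathcal R\ge\frac{c\,\Psi}{\log(e/\Psi)+\log(1+M/\sigma^2)},$$
and $\mathcal R\ge c\,\Psi$ if $\mathcal F$ is also convex.

The lower bounds use Gaussian noise and covariates that never move. Thus, in the worst case and up to logarithms, $N$ trajectories are worth $N$ independent examples with noise variance $\sigma^2/M$.

### 3.4 Full Sample Size under a Small-Ball Condition

Let $\mathfrak m(u)$ be the largest size of a $u$-separated subset of $(\mathcal F,\rho_\mu)$ that lies in a closed ball of radius $2u$ centered in $\mathcal F$. Le Cam's critical radius is
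$$r_\mu(\tau)=\sup\{u>0:\log\mathfrak m(u)>\tau u^2\},\qquad\sup\emptyset=0.$$

**Theorem 3.8.** In either model, suppose that Assumption 3.2 holds. There are $c,C>0$, depending only on $\kappa$ and $\eta$, with the following property. If $N\ge CD$, there is an event $E$ with $\mathbb P(E)\ge1-2e^{-\eta^2N/96}$ such that
$$\mathbb E\big[\rho_\mu(\hat f_{\rm sb},f^\star)^2\mathbf 1_E\big]\le C\Big\{r_\mu\Big(\frac{cNM}{\sigma^2}\Big)^2+r_0^2+\frac{\sigma^2}{NM}\Big\}.\tag{5}$$

The first term is unavoidable even for independent data. Let $\mathcal R^{\rm iid}_\mu(T)$ be the minimax risk over $\mathcal F$ given $T$ independent examples with the known covariate law $\mu$.

**Corollary 3.9.** Suppose in addition that the label laws $P_a$ of this independent experiment satisfy
$$\mathrm{KL}(P_{f(x)}\|P_{g(x)})\le L\rho(f(x),g(x))^2/\sigma^2\qquad(f,g\in\mathcal F,\ x\in\mathcal X).$$
Gaussian regression has $L=1/2$. Then, after changing $c$ and $C$, (5) holds with its first term replaced by $\mathcal R^{\rm iid}_\mu(\lfloor cNM/L\rfloor)$.

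## 4 Examples

### 4.1 Exact Nonparametric Rates

**Corollary 4.1.** Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be convex. Suppose that $H(\varepsilon)=O(\varepsilon^{-p})$ and $\operatorname{fat}(\varepsilon)=\Omega(\varepsilon^{-p})$ as $\varepsilon\to0$, where $p>0$ and $p\ne2$. With constants depending only on $\mathcal F$,
$$\mathcal R\asymp\min\Big\{1,\Big(\frac{\sigma^2}{NM}\Big)^{2/(2+p)}\Big\}+N^{-\min\{1,\,2/p\}}.$$

This covers $\beta$-Hölder balls on $[0,1]^k$, for which $p=k/\beta$. When $\sigma=1$, the risk has order $N_{\rm eff}^{-2/(2+p)}$, where
$$N_{\rm eff}=N\min\{M,\ N^{p/2},\ N^{2/p}\}.$$
Every transition therefore counts in full until $M$ reaches $N^{\min\{p/2,\,2/p\}}$. Beyond that length, the worst-case risk stops improving.

### 4.2 Finite-Dimensional Classes

**Corollary 4.2.** Suppose that Assumption 3.2 holds with $r_0=0$. Constants may depend on $\kappa$ and $\eta$.

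(a) In scalar regression, let $d\ge1$ bound the pseudo-dimension of $\{a(f-g):a\ge0,\ f,g\in\mathcal F\}$. If $N\ge Cd\log(2M)$, then (5) holds with right side $C\sigma^2d\log(2M)/(NM)$. The logarithm in this rate cannot be removed in general.

(b) In either model, suppose that $(\mathcal F,\rho_\mu)$ embeds in a normed space of dimension $k\ge1$ with distortion $Q$. If $N\ge CD$, then (5) holds with right side $C\sigma^2k\log(1+4Q)/(NM)$.

Part (a) applies to ReLU networks with unbounded weights, since $w$ weights and $h$ layers give $d=O(wh\log w)$ (Bartlett et al., 2019). Part (b) and Lemma 3.3(c) give the rate $\sigma^2k/(NM)$ for linear regression from $N\gtrsim k$ trajectories, as in Tu et al. (2024). Part (b) also gives rates for parametric kernels with no logarithm of $N$ or $M$.

### 4.3 Comparison with Least Squares

The next example uses the bisection process that separates sequential from classical uniform convergence (Rakhlin, Sridharan and Tewari, 2015).

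**Proposition 4.3.** Let $\mathcal F=\{\mathbf 1\{x>\theta\}:\theta\in[0,1]\}$ on $(0,1]$. Let $M\ge1024N$ be even and let $\sigma\ge4N$. There is a trajectory law with Gaussian noise that satisfies Assumption 3.2 with $\kappa=\eta=1/2$ and $r_0^2=2/M$, and for which:

(a) every least squares estimator over $\mathcal F$ has risk at least $1/22$;

(b) if $N\ge C\log M$, then $\hat f_{\rm sb}$ has risk at most $C\sigma^2/(NM)+2e^{-N/384}$.

For example, take $\sigma=4N$ and $M=1024N^k$ with a fixed integer $k\ge2$. Least squares is inconsistent as $N\to\infty$, while $\hat f_{\rm sb}$ has risk $O(N^{1-k})$.

## 5 Conclusion

We have determined how the number and the length of trajectories enter the risk for general classes. Without assumptions on the dynamics, length reduces the noise but does not reduce the cost of unseen covariates. A small-ball condition removes that cost, and the trajectories then perform like a constant multiple of $NM$ independent examples.

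**Limitation.** The model must be well specified, and the estimators are not computationally efficient in general. The lower bounds for arbitrary dynamics concern scalar regression. Logarithmic gaps remain for general classes and at $p=2$. Theorem 3.8 requires knowledge of $\kappa$ and $\eta$. We do not know whether the factor $\log M$ in the requirement on $N$ in Corollary 4.2(a) is necessary.

# Supplementary Material

## A Detailed Proofs

### A.1 Proofs of Section 3.1

A *partial class* on $m$ points is a nonempty set $\mathcal P\subseteq\{0,1,*\}^m$. It shatters a set of coordinates if every binary pattern occurs on that set. A *completion* of $\mathcal P$ is a set of binary vectors such that each $h\in\mathcal P$ agrees with one of them wherever $h\ne*$. The following argument is due to Alon et al. (2021). We include it because we need the dependence on $m/d$.

**Lemma A.1.** If $\mathcal P$ shatters no set larger than $d$, it has a completion $\mathcal C$ with $\log|\mathcal C|\le Cd^{2/3}m^{1/3}$.

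*Proof.* Let $\operatorname{sh}(\mathcal P)$ be the number of shattered sets, with $\operatorname{sh}(\emptyset)=0$. Let $\mathcal P_{i,y}=\{h\in\mathcal P:h_i=y\}$. A set shattered by $\mathcal P_{i,0}$ or $\mathcal P_{i,1}$ omits $i$. If both shatter it, then $\mathcal P$ also shatters its union with $\{i\}$. Hence
$$\operatorname{sh}(\mathcal P)\ge\operatorname{sh}(\mathcal P_{i,0})+\operatorname{sh}(\mathcal P_{i,1}).$$

Given $h\in\mathcal P$, scan the coordinates while maintaining a subclass that contains $h$. At coordinate $i$, propose the label whose restriction has the larger value of $\operatorname{sh}$, with ties going to $0$. If $h_i$ is the opposite label, write $h_i$ and restrict the subclass to that label. Otherwise write the proposal and keep the subclass.

Each correction at least halves $\operatorname{sh}$, so there are at most $\log_2\operatorname{sh}(\mathcal P)$ corrections. Their positions determine the written vector. If $1\le d\le m$, there are at most $k=d\log_2(em/d)$ corrections, and
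$$|\mathcal C|\le\sum_{j\le k}\binom mj\le(em/d)^k.$$
Thus $\log|\mathcal C|\le Cd\log^2(em/d)\le Cd^{2/3}m^{1/3}$. If $d=0$ there are no corrections. If $d>m$, take all $2^m$ vectors. ∎

*Proof of Lemma 3.3.* (a) Take $m$ points and $f_0$ as in the definition of $v(\gamma)$. For each sign, define a partial class with label $1$ where $\pm(f-f_0)>2\gamma$ and label $0$ where $\pm(f-f_0)\le\gamma$. Using the levels $f_0\pm3\gamma/2$, neither class shatters more than $d=\operatorname{fat}(\gamma/2)$ points. Every binary vector is the coordinatewise maximum of one vector from each completion. Hence $m\log2\le Cd^{2/3}m^{1/3}$, which gives $m\le Cd$.

(b) Put $u_t=\rho(f(x_t),g(x_t))/r$ and
$$S_{f,g,r}=\Big\{z:\frac1M\sum_t\min\{M,\lfloor4u_t^2\rfloor/4\}\ge\frac14\Big\}.$$
Each summand is at most $u_t^2$, which gives the second inclusion in (4). Suppose that $\rho_z(f,g)\ge r$. Either some summand equals $M$, or every summand is at least $u_t^2-1/4$. In both cases $z\in S_{f,g,r}$.

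Membership is determined by the $4M^2$ comparisons $u_t\ge\sqrt j/2$, with $t\le M$ and $j\le4M$. If $k\ge d$ trajectories are shattered, Sauer's lemma gives $2^k\le(4eM^2k/d)^d$. Thus $k\le Cd\log(2M)$.

(c) Take $S_{f,g,r}=\{z:\rho_z(f,g)^2\ge r^2\}$. For fixed $z$, this is one quadratic inequality in $k+1$ parameters. Such a family has VC dimension $O(k)$ (Goldberg and Jerrum, 1995).

(d) Let $f',g'$ be net points for $f,g$, and take $S_{f,g,r}=\{z:\rho_z(f',g')\ge3r/4\}$. The triangle inequality gives (4). The family is a union of $K^2$ chains, so it has at most $K^2(k+1)$ patterns on $k$ trajectories. Shattering therefore forces $k\le C\log(2K)$. ∎

### A.2 Proofs of Section 3.2

*Proof of Lemma 3.4.* Write $a^\star=f^\star(X_t)$. We first show that, for $\mathcal G_t$-measurable $a$ and $b$,
$$\log\mathbb E\big[e^{\psi(a,b,Y_t)}\mid\mathcal G_t\big]\le\frac{\rho(a,a^\star)^2}{\sigma^2}-\frac{\rho(b,a^\star)^2}{128\sigma^2}.\tag{6}$$

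In regression, put $\alpha=(a-a^\star)/\sigma$ and $\beta=(b-a^\star)/\sigma$. Then $8\psi=|\alpha|^2-|\beta|^2+2\langle\xi_t/\sigma,\beta-\alpha\rangle$. The left side of (6) is at most
$$\frac{|\alpha|^2-|\beta|^2}{8}+\frac{|\beta-\alpha|^2}{32}\le\frac{3|\alpha|^2-|\beta|^2}{16}.$$

For kernels, put $\phi=24\psi\in[-1,1]$. Baraud and Birgé (2018, Proposition 3) show that, when $Y$ has density $a^\star$,
$$\mathbb E\phi\le4\rho(a,a^\star)^2-\tfrac38\rho(b,a^\star)^2,\qquad\mathbb E\phi^2\le3\sqrt2\,\big[\rho(a,a^\star)^2+\rho(b,a^\star)^2\big].$$
Now (6) follows from $e^x\le1+x+x^2$ on $[-1,1]$ and $\frac1{24}(\frac38-\frac{3\sqrt2}{24})\ge\frac1{128}$.

Applying (6) successively within each trajectory, and using independence between trajectories, gives $\mathbb EW(g)\le1$.

For the second claim, fix $g^\circ\in G$ and put $U=\log\sum_{g\in G}W(g)+\lambda\rho_B(g^\circ,f^\star)^2$. For every $g\in G$,
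$$\mathsf T_B(g^\circ,g)\le U-\lambda\rho_B(g,f^\star)^2/128.$$
The selection criterion at $g^\circ$ is thus at most $U$, so $\hat g=\operatorname{sel}_B(G)$ satisfies $\mathsf T_B(\hat g,g^\circ)\le U$. Antisymmetry gives $\lambda\rho_B(\hat g,f^\star)^2\le256U$. By Jensen's inequality, $\mathbb EU\le\log|G|+\lambda\rho_\mu(g^\circ,f^\star)^2$. ∎

Fix $\gamma>0$ and define
$$U_f=\{x:\rho(f(x),f^\star(x))>2\gamma\},\qquad V_f=\{x:\rho(f(x),f^\star(x))>\gamma\}.$$
The next proof treats whole trajectories as the independent units and applies Jensen's inequality to the time index. Zhao et al. (2026) use this step for a variance bound. Here it is applied to a supremum.

**Lemma A.2.** For every fixed measurable $O\subseteq\mathcal X$,
$$\mathbb E\sup_{f\in\mathcal F}\big[\mu(O\cap U_f)-3\mu_B(O\cap V_f)\big]\le C\Big(\frac{v(\gamma)}n\Big)^{2/3}\mu(O)^{1/3}.$$

*Proof.* Choose an independent uniform time in each trajectory, and let $x_1,\dots,x_n$ be the covariates at those times. They are i.i.d. with law $\mu$. Given $B$, their empirical measure has mean $\mu_B$. Let $x_1',\dots,x_n'$ be an independent sample from $\mu$. By Jensen's inequality, the left side is at most
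$$\mathbb E\sup_f\frac1n\sum_i\big[\mathbf 1_{O\cap U_f}(x_i')-3\cdot\mathbf 1_{O\cap V_f}(x_i)\big].\tag{7}$$

Let $m$ be the number of distinct points of the two samples in $O$. On these points, consider the partial class with label $1$ on $U_f$ and label $0$ outside $V_f$. It shatters no more than $v(\gamma)$ points. Take a completion $\mathcal C$ from Lemma A.1, depending only on the set of points, and extend its elements by zero outside $O$.

For each $f$, some $b\in\mathcal C$ satisfies $\mathbf 1_{O\cap U_f}\le b\le\mathbf 1_{O\cap V_f}$ on both samples. Write $b_i=b(x_i)$ and $b_i'=b(x_i')$. Exchanging $x_i$ and $x_i'$ according to independent uniform signs $\omega_i$ bounds (7) by
$$\frac1n\,\mathbb E\max_{b\in\mathcal C}\Sigma_b,\qquad\Sigma_b=\sum_i\big[2\omega_i(b_i'-b_i)-(b_i+b_i')\big].$$
Since $(b_i'-b_i)^2\le b_i+b_i'$, we have $\mathbb E_\omega e^{\Sigma_b/2}\le1$. Hence
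$$\mathbb E_\omega\max_b\Sigma_b\le2\log|\mathcal C|\le Cv(\gamma)^{2/3}m^{1/3}.$$
Finally, $\mathbb Em^{1/3}\le(2n\mu(O))^{1/3}$. ∎

*Proof of Proposition 3.5.* Put $q(x)=\mathbb P(x\in U_{f_1})$ and $e(\gamma)=\mathbb E\mu_{B_1}(V_{f_1})$. Suppose first that $v(\gamma)<\infty$. For $t\in(0,1)$, the set $O_t=\{q>t\}$ is deterministic. Lemma A.2 gives
$$t\mu(O_t)\le\mathbb E\mu(O_t\cap U_{f_1})\le3e(\gamma)+C\Big(\frac{v(\gamma)}n\Big)^{2/3}\mu(O_t)^{1/3}.$$
One of the two terms on the right is at least $t\mu(O_t)/2$. Therefore
$$\mu(O_t)\le\frac{6e(\gamma)}t+\frac{Cv(\gamma)}{nt^{3/2}},\qquad\int q^2\,d\mu=\int_0^12t\,\mu(O_t)\,dt\le12e(\gamma)+\frac{Cv(\gamma)}n.$$

Let $\bar f=\operatorname{med}(f_1,f_2,f_3)$. By (2), $\rho(\bar f(x),f^\star(x))>6\gamma$ forces $x$ to lie in two of the sets $U_{f_j}$. This has probability at most $3q(x)^2$. Consequently,
$$\mathbb E\,\mu\{x:\rho(\bar f(x),f^\star(x))>6\gamma\}\le36e(\gamma)+C\min\{1,v(\gamma)/n\}.$$
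This also holds trivially if $v(\gamma)=\infty$. Multiply by $72\gamma$, integrate over $\gamma>0$, and use $\int_0^\infty2\gamma e(\gamma)\,d\gamma=\mathbb E\rho_{B_1}(f_1,f^\star)^2$. ∎

### A.3 Proofs of Section 3.3

*Proof of Theorem 3.6.* We may assume that the right side is finite. Since $n\ge N/12$, we have $\Delta_n\le12\Delta_N$.

Let $g_j^\circ\in G_j$ be closest to $f^\star$ in $\rho_{A_j}$. By maximality, this distance is at most $\varepsilon$. The pairs $(A_j,g_j^\circ)$ are i.i.d. By Proposition 3.5, the element $g^\circ=\operatorname{med}(g_1^\circ,g_2^\circ,g_3^\circ)$ of $G$ satisfies
$$\mathbb E\rho_\mu(g^\circ,f^\star)^2\le C(\varepsilon^2+\Delta_N).\tag{8}$$

Now condition on $A_1,A_2,A_3$. The dictionary is then fixed, and $\log|G|\le3H(\varepsilon)$. Since $f^\star\in\mathcal F$, step 3 gives $\rho_{B_j}(\tilde f_j,f^\star)\le2\rho_{B_j}(\hat g_j,f^\star)+\varepsilon$. By Lemma 3.4,
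$$\mathbb E\big[\rho_{B_j}(\tilde f_j,f^\star)^2\mid A_1,A_2,A_3\big]\le C\Big(\varepsilon^2+\rho_\mu(g^\circ,f^\star)^2+\frac{\sigma^2H(\varepsilon)}{NM}\Big).$$
The pairs $(B_j,\tilde f_j)$ are conditionally i.i.d. Apply Proposition 3.5 to them, take expectations, and use (8). ∎

The lower bounds use the following form of Fano's inequality.

**Lemma A.3.** Suppose that $K\ge2$ hypotheses have pairwise distances at least $u$. Suppose also that the mutual information $I$ between a uniformly chosen hypothesis and the data is at most $(\log K)/16$. Then the minimax squared error is at least $u^2/16$.

*Proof.* For $K\ge4$, Fano's inequality shows that every decoder errs with probability at least $1-1/16-1/2$. For $K\le3$, Pinsker's inequality bounds its success probability by $1/2+\sqrt{I/2}\le3/4$. If the hypothesis nearest to an estimate is wrong, the estimate has error at least $u/2$. ∎

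*Proof of Theorem 3.7.*

**Upper bound.** Mendelson and Vershynin (2003, Theorem 1) prove that, for a class bounded by $1$ and any probability measure $\nu$, an $\varepsilon$-separated subset in $L^2(\nu)$ has log-cardinality at most
$$C\operatorname{fat}(c_*\varepsilon)\log(2/\varepsilon),\qquad0<\varepsilon<1,\tag{9}$$
where $c_*>0$ is universal. We have $0<\Psi\le1$. By (1), every $\gamma>\sqrt\Psi$ satisfies
$$\operatorname{fat}(\gamma)(\gamma^2+\sigma^2/M)\le N\Psi.$$

Take $\varepsilon=2\sqrt\Psi/c_*$. If $\varepsilon\ge1$, the bound $\mathcal R\le1$ suffices. Otherwise (9) gives $\sigma^2H(\varepsilon)/(NM)\le C\Psi\log(e/\Psi)$. By Lemma 3.3(a),
$$\Delta_N\le C\int_0^{\sqrt\Psi}\gamma\,d\gamma+C\int_{\sqrt\Psi}^1\frac\Psi\gamma\,d\gamma\le C\Psi\log(e/\Psi).$$
Theorem 3.6 gives the claim.

**A family of experiments.** Put $\bar\sigma^2=\sigma^2/M$. Fix a $\gamma$-shattered set $x_1,\dots,x_d$ with $d\ge1$, and let $\nu$ be uniform on it. Draw $X_1$ from $(1-w)\delta_{x_0}+w\nu$, set $X_t=X_1$ for all $t$, and use independent Gaussian noise. Given $X_1$, the average label is sufficient and has law $\mathcal N(f^\star(X_1),\bar\sigma^2)$.

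Let $f$ be uniform on $K\ge2$ functions with pairwise $\rho_\nu$-distances at least $u$. Let $I_i$ be the information about $f$ in a trajectory at $x_i$. The Gaussian channel bound gives
$$I_i\le\tfrac12\log\big(1+\operatorname{Var}f(x_i)/\bar\sigma^2\big).$$
If $J\ge d^{-1}\sum_iI_i$, the $N$ trajectories carry information at most $NwJ$. Also $\rho_\mu\ge\sqrt w\,\rho_\nu$. Choose $w=\min\{1,\log K/(16NJ)\}$. Lemma A.3 yields
$$\mathcal R\ge\frac{u^2}{16}\min\Big\{1,\frac{\log K}{16NJ}\Big\}.\tag{10}$$

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. Greedy selection therefore gives a code of size at least $e^{d/8}$ with pairwise Hamming distances above $d/4$. The corresponding functions form a set $P\subseteq\mathcal F$ with $\log|P|\ge d/8$ and pairwise $\rho_\nu$-distances at least $\gamma$.

**Convex classes.** The convex hull of the $2^d$ shattering vectors contains the cube $\ell+[-\gamma,\gamma]^d$. Indeed, after subtracting $\ell$, its support function in a direction $y$ is at least $\gamma\|y\|_1$. We may thus choose $P$ with values exactly $\ell_i\pm\gamma$. Then
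$$I_i\le\min\Big\{\log2,\frac{\gamma^2}{2\bar\sigma^2}\Big\}\le\frac{2\gamma^2}{\gamma^2+\bar\sigma^2},$$
and (10) gives
$$\mathcal R\ge c\min\{\gamma^2,\ d(\gamma^2+\bar\sigma^2)/N\}.\tag{11}$$
Taking the supremum over $\gamma$ and $d$ proves $\mathcal R\ge c\Psi$.

**General classes.** As in Bartlett et al. (1996), noise limits what one function value can reveal. Apply (10) to $P$ with $J=\frac12\log(1+\bar\sigma^{-2})$. This gives
$$\mathcal R\ge c\min\Big\{\gamma^2,\frac{d\gamma^2}{N\log(1+\bar\sigma^{-2})}\Big\}.\tag{12}$$

Next we pass to a local packing, following Yang and Barron (1999). Let $k$ be the least integer with $2^{-k}<\gamma/2$, so that $k\le\log_2(4/\gamma)$. Let $K$ be the largest size of a $u$-separated subset of $P$ in a $\rho_\nu$-ball of radius $2u$, over $u\in\{2^{-1},\dots,2^{-k}\}$.

The set $P$ lies in the unit ball. Halving the radius $k$ times covers it by at most $K^k$ balls, each containing at most one of its points. Thus $\log K\ge d/(8k)$, and in particular $K\ge2$. The maximizing subset has $u\ge\gamma/4$ and average variance at most $4u^2$. Taking $J=2u^2/\bar\sigma^2$ in (10) gives
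$$\mathcal R\ge c\min\Big\{\gamma^2,\frac{d\bar\sigma^2}{N\log(4/\gamma)}\Big\}.\tag{13}$$

Choose $\gamma$ and $d$ with $\min\{\gamma^2,d(\gamma^2+\bar\sigma^2)/N\}\ge\Psi/2$. Then $\log(4/\gamma)\le C\log(e/\Psi)$. Adding (12) and (13) completes the proof. ∎

### A.4 Proofs of Section 3.4

*Proof of Theorem 3.8.* Constants in this proof may depend on $\kappa$ and $\eta$. Set
$$a=4/\sqrt\eta,\qquad b=2/\kappa,\qquad c_1=2^{-10}\eta\kappa^2,\qquad\tau=\frac{c_0\lambda}{4b^2}.$$
Then $c_0=c_1/(4a^2)$ and $\tau\ge cNM/\sigma^2$. Since $r_\mu$ is nonincreasing, we may assume $r_\mu(\tau)<\infty$.

**Step 1: distances.** Let $E_A$ be the event that the empirical frequency in $A$ of every set in (4) differs from its probability by less than $\eta/4$. Define $E_B$ likewise, and let $E=E_A\cap E_B$.

The expected uniform deviation over a class of VC dimension $D$ is $O(\sqrt{D/n})$. This is at most $\eta/8$ when $N\ge CD$. The bounded differences inequality and $n\ge N/3$ give $\mathbb P(E^c)\le2e^{-\eta^2N/96}$.

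If $r>a\max\{\rho_\mu(f,g),r_0\}$, Markov's inequality gives $\mathbb P(Z\in S_{f,g,r})\le\eta/4$. On $E_A$, fewer than $\eta n/2$ pilot trajectories then have $\rho_z(f,g)\ge r$. Hence, on $E_A$,
$$\hat\rho(f,g)\le a\max\{\rho_\mu(f,g),r_0\}.\tag{14}$$

Suppose that $\rho_\mu(f,g)$ is positive and at least $r_0$. With $r=\kappa\rho_\mu(f,g)$, the set $S_{f,g,r}$ has probability at least $\eta$. On the event for either batch, at least $\eta n/2$ of its trajectories therefore have $\rho_z(f,g)\ge r/2$. It follows that, for all $f,g\in\mathcal F$,
$$\rho_\mu(f,g)\le\max\{r_0,\ b\hat\rho(f,g)\}\quad\text{on }E_A,\tag{15}$$
$$\rho_B(f,g)^2/128\ge c_1\big(\rho_\mu(f,g)^2-r_0^2\big)\quad\text{on }E_B.\tag{16}$$

**Step 2: the selected scale.** Work on $E_A$. Suppose that $u=s/(2a)$ exceeds $\max\{r_\mu(\tau),r_0,\tau^{-1/2}\}$. We show that $s$ is admissible.

By (14), $G_s$ is $2u$-separated in $\rho_\mu$. By (15), its distinct elements satisfy $\hat\rho\ge\rho_\mu/b$. Fix $g\in G_s$. Successive halving covers the ball of radius $2^ju$ about $g$ by at most
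$$\prod_{i=0}^{j-1}\mathfrak m(2^iu)\le\exp(\tau4^ju^2/3)$$
balls of radius $u$. Each contains at most one point of $G_s$.

A point $g'$ with $2^{j-1}u<\rho_\mu(g,g')\le2^ju$ contributes at most $\exp(-\tau4^ju^2)$ to (3). The sum in (3) is thus at most
$$1+\sum_{j\ge2}\exp\big(-\tfrac23\tau4^ju^2\big)\le2.$$
So $s$ is admissible, and consequently
$$\hat s\le C\big(r_\mu(\tau)+r_0+\lambda^{-1/2}\big).\tag{17}$$

**Step 3: selection.** Condition on a pilot batch in $E_A$. The set $G=G_{\hat s}$ is countable by (3). By maximality, some $g^\circ\in G$ has $\hat\rho(g^\circ,f^\star)\le\hat s$. Put $\delta=r_0+b\hat s$. Then (15) gives $\rho_\mu(g^\circ,f^\star)\le\delta$.

By (14), $\hat\rho(g,g^\circ)\le a(\rho_\mu(g,f^\star)+\delta)$ for all $g\in G$. Squaring and using (3), the weights $\pi(g)=\exp(-c_1\lambda\rho_\mu(g,f^\star)^2/2)$ satisfy
$$\sum_{g\in G}\pi(g)\le e^{c_1\lambda\delta^2/2}\sum_{g\in G}e^{-c_0\lambda\hat\rho(g,g^\circ)^2}\le2e^{\lambda\delta^2}.$$
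With $W$ as in Lemma 3.4, define the nonnegative variable
$$U=\log\Big(1+\sum_{g\in G}\pi(g)W(g)\Big)+\lambda\rho_B(g^\circ,f^\star)^2+c_1\lambda r_0^2.$$
Lemma 3.4 and Jensen's inequality give $\mathbb E[U\mid A]\le\log3+3\lambda\delta^2$.

On $E_B$, the definition of $W$ and (16) show that, for all $g\in G$,
$$\mathsf T_B(g^\circ,g)\le U-\tfrac12c_1\lambda\rho_\mu(g,f^\star)^2.$$
The selection rule therefore gives $\mathsf T_B(\hat f_{\rm sb},g^\circ)\le U+1$. By antisymmetry,
$$\tfrac12c_1\lambda\rho_\mu(\hat f_{\rm sb},f^\star)^2\le2U+1\quad\text{on }E_B.$$
Thus $\mathbb E[\rho_\mu(\hat f_{\rm sb},f^\star)^2\mathbf 1_{E_B}\mid A]\le C(\delta^2+1/\lambda)$ on $E_A$. Substituting (17) proves (5). ∎

*Proof of Corollary 3.9.* Let $\log\mathfrak m(u)>\tau u^2$. Choose a finite $u$-separated set of size $K$, with $\log K>\tau u^2$, in a ball of radius $2u$. Comparison with the center of the ball bounds the information in $T$ independent examples by $4TLu^2/\sigma^2$. This is at most $(\log K)/16$ when $T\le\tau\sigma^2/(64L)$.

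For such $T$, Lemma A.3 gives $u^2\le16\mathcal R_\mu^{\rm iid}(T)$. Taking the supremum over $u$ gives $r_\mu(\tau)^2\le16\mathcal R_\mu^{\rm iid}(T)$. Apply this with $\tau=cNM/\sigma^2$. ∎

### A.5 Proofs of Section 4

*Proof of Corollary 4.1.* The code in the proof of Theorem 3.7 shows that $\operatorname{fat}(\gamma)\le8H(\gamma/2)=O(\gamma^{-p})$. Since $p\ne2$, Lemma 3.3(a) gives $\Delta_N=O(N^{-\min\{1,2/p\}})$. The upper bound follows from Theorem 3.6 with $\varepsilon=(\sigma^2/(NM))^{1/(2+p)}$, or from $\mathcal R\le1$ if this value is at least $1$.

The lower bound needs no idle state. Given $d\ge2$ shattered points, fix one coordinate of the cube at its center and use that point as $x_0$. Then (11) holds with $d-1$ in place of $d$. Hence there is $\gamma_1>0$ such that
$$\mathcal R\gtrsim\min\{\gamma^2,\ \gamma^{-p}(\gamma^2+\sigma^2/M)/N\}\qquad(0<\gamma\le\gamma_1).$$
Evaluate this at $\gamma_1$, at $\min\{\gamma_1,N^{-1/p}\}$ and at $\min\{\gamma_1,(\sigma^2/(NM))^{1/(2+p)}\}$. ∎

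*Proof of Corollary 4.2.* (a) The condition $a|f-g|\ge t$ is a union of two threshold conditions for the signed class. So $\{a|f-g|\}$ has pseudo-dimension $O(d)$, and Lemma 3.3(b) gives $D\le Cd\log(2M)$.

Let $f,g$ be distinct members of a $u$-separated set in the ball of radius $2u$ about $f_0$. By Assumption 3.2 and Markov's inequality, with probability at least $\eta/2$ we have
$$\rho_Z(f,g)\ge\kappa u\quad\text{and}\quad\max\{\rho_Z(f,f_0),\rho_Z(g,f_0)\}\le4u/\sqrt\eta.$$
On such a trajectory, clipping $f-f_0$ and $g-f_0$ at $\pm4u\sqrt{M/\eta}$ changes none of their values. The clipped functions therefore have pairwise $L^2(\mu)$-distances at least $\kappa u\sqrt{\eta/2}$.

Clipping does not increase the pseudo-dimension, which bounds $\operatorname{fat}$ at every scale. Rescaling and applying (9) gives $\log\mathfrak m(u)\le Cd\log(2M)$. Hence $r_\mu(\tau)^2\le Cd\log(2M)/\tau$, and Theorem 3.8 applies.

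To see that the logarithm is needed, let $M\ge2$, $X_t=t$ and $\mathcal F=\{h\mathbf 1\{x=j\}:h\in\mathbb R,\ j\le M\}$, with Gaussian noise. Here $d\le2$ and $\kappa=\eta=1$. The $M$ functions with $h=\sigma\sqrt{\log M/(8N)}$ have pairwise squared distances $2h^2/M$. Comparison with the zero function bounds the information by $(\log M)/16$. Lemma A.3 gives risk at least $\sigma^2\log M/(64NM)$, and its proof shows that a loss of this order occurs with probability at least $1/4$.

(b) A volume comparison gives $\mathfrak m(u)\le(1+4Q)^k$. Apply Theorem 3.8. ∎

*Proof of Proposition 4.3.* Let $f^\star=0$, which corresponds to $\theta=1$. With probability $1-1/N$, a trajectory is *regular* and has $X_t=t/M$.

Otherwise, draw $j$ uniformly from $\{1,\dots,M\}$ and start from the interval $((j-1)/M,j/M)$. Let $X_t$ be the midpoint of the current interval. Keep the left half if $Y_t>0$ and the right half otherwise. The midpoint $\theta'$ of the final interval satisfies $X_t>\theta'$ exactly when $Y_t>0$.

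**Small ball and part (b).** Each cell $((j-1)/M,j/M]$ has $\mu$-mass $1/M$. The squared distance between two thresholds is the mass of the interval between them. If this interval contains $k$ grid points, its mass is at most $(k+1)/M$. When the mass is at least $2/M$, we have $k\ge1$, and a regular trajectory gives the interval at least half of that mass. This proves Assumption 3.2.

The squared distance is the distance on the line between the values $\mu((0,\theta])$, so $\mathfrak m(u)\le9$. Multiples of interval indicators have bounded pseudo-dimension, so $D\le C\log M$. Part (b) follows from Theorem 3.8, because $1/M\le\sigma^2/(NM)$ and the loss is at most $1$.

**Part (a).** Least squares minimizes $\mathcal L(\theta)=\sum_{X>\theta}(1-2Y)$, where the sum runs over all transitions. With probability at least $1/(2e)$, exactly one trajectory is not regular and its index satisfies $j\le M/2$. Condition on this event, which is independent of the noise. Put
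$$V=\max_\theta\Big|\sum_{\text{regular},\ X>\theta}Y\Big|,\qquad S=\sum_{\text{not regular}}\max\{Y,0\}.$$

Kolmogorov's inequality gives $\mathbb P(V>2\sigma\sqrt{NM})\le1/4$. The variable $S$ has mean $\sigma M/\sqrt{2\pi}$ and variance at most $\sigma^2M/2$. Hence $\mathbb P(S<0.3\sigma M)\le53/M\le1/4$.

Outside these two events, $4V\le\sigma M/4$ because $M\ge1024N$. Also $NM\le\sigma M/4$. Therefore
$$\mathcal L(\theta')\le NM+2V-0.6\sigma M<-2V\le\inf_{\theta\ge1/2}\mathcal L(\theta).$$
Every minimizer then lies below $1/2$ and has loss at least $\mu((1/2,1])=1/2$. The risk is at least $\frac1{2e}\cdot\frac12\cdot\frac12\ge\frac1{22}$. ∎
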